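\documentclass[runningheads]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Likelihood Recovery From Averaged Posteriors With New Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Likelihood Recovery From Averaged Posteriors}
\institute{}
\maketitle

\begin{abstract}
Adapting a classifier to new class priors requires its likelihoods. These are the unique (up to scale) solution of a linear system at each test example, but the system involves the true posteriors. We prove that the average of this system over the examples is enough. If the updated posteriors average to the new priors for a set of priors of positive measure, then the recovered vector is the true likelihood of the model output. Hence calibration is necessary for consistent EM estimation of priors, which answers a question of Garg et al. The same conclusion holds if the MAP rule never gains accuracy from false priors. We also find the exact order of stability of both statements. With $n$ classes, a violation of size $\varepsilon$ allows a distance from valid likelihoods of order $1/\log(1/\varepsilon)$ in the first case and $\varepsilon^{1/(2n-2)}$ in the second.
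\end{abstract}

\section{Introduction}

Suppose a test example $T$ comes from one of the classes $C_1,\dots,C_n$. Given priors $p$ and a vector $x$ of class likelihoods, Bayes' Rule produces the posteriors
\begin{equation}
u_i(p,x)=\frac{p_ix_i}{\ip{p}{x}}
\label{eqn:bayes}
\end{equation}
and the {\em Maximum A Posteriori} (MAP) rule outputs
\begin{equation}
I(p,x)=\argmax_i\; p_ix_i
\end{equation}
with ties going to the smallest index. Many classifiers supply only posteriors $q(T)$, learned under some original priors $p^0$. Davis \cite{Davis} used Perron--Frobenius theory to prove that positive posteriors and priors determine $x$ up to scale, so that Eqn.~\ref{eqn:bayes} can be applied with any new priors. The solution is $x_i\propto q_i/p^0_i$, as in the correction formulas of \cite{Elkan,Saerens}. It is the likelihood of $T$ only if $q$ is the true posterior.

Later work replaced exactness of $q$ by {\em canonical calibration}, meaning $P(C_i\,|\,q)=q_i$ for all $i$ \cite{Vaicenavicius}. The update preserves this property \cite{Podkopaev}. The EM algorithm of \cite{Saerens} estimates unknown priors by looking for a $p$ at which the updated posteriors average to $p$. It is Fisher consistent for exact posteriors \cite{Tasche} and performs well after recalibration \cite{Alexandari}. Garg et al.\ \cite{Garg} asked whether calibration is necessary or sufficient for its consistency. They proved sufficiency under a linear independence condition, and necessity for a family of two-valued threshold classifiers on two Gaussian classes. They also showed that class-wise calibration is not sufficient. Non-asymptotic sufficiency results are given in \cite{Lecestre}.

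For decisions between two classes, calibration makes the threshold given by Bayes' Rule optimal \cite{Hernandez}, and quantitative links between threshold decisions and calibration errors are studied in \cite{Rossellini}. For more classes, calibration is characterized in \cite{Zhao} by ranging over all loss functions.

We prove the converse statements for any number of classes and arbitrary class distributions. The averages of the updated posteriors, or the accuracy of the MAP rule alone, can replace the pointwise system of \cite{Davis}. We then determine how the conclusion degrades when these conditions hold approximately. The sufficiency of calibration is known, and the two-class MAP case is close to \cite{Hernandez,Rossellini}. To our knowledge, the general converses and their sharp rates are new.

\section{Approach}

Let $n\ge2$. Write $\Delta$ for the probability simplex, $\Delta^\circ$ for its positive vectors, $\Omega=(0,\infty)^n$, and $|v|=\sum_j|v_j|$. Priors lie in $\Delta^\circ$. Class $C_i$ generates $T$ from a distribution $P_i$ on an arbitrary measurable space. We write $\E_p$ for expectation under $\sum_jp_jP_j$, and $\E$ when the priors are equal. The true likelihoods, scaled to sum to one, are $\ell_i=dP_i/d(\sum_jP_j)$.

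A {\em candidate} is any measurable function $x(T)\in\Delta$, such as the normalized vector $(q_i/p^0_i)_i$ of a posterior model. Zero entries are allowed. Written with the true posteriors $u(p,\ell)$, the system of \cite{Davis} is
\begin{equation}
M_p(T)\,x(T)=0,\qquad M_p(T)=u(p,\ell(T))\,p^{\top}-\mathrm{diag}(p)
\label{eqn:pointwise}
\end{equation}
For every $p$ its only solution in $\Delta$ is $\ell(T)$. Dividing by $\ip{p}{x}$ and averaging over $T$ removes the unknown posteriors:
\begin{equation}
b(p)=\E_p\!\left[\frac{M_p(T)\,x(T)}{\ip{p}{x(T)}}\right]=p-\E_p\big[u(p,x(T))\big]
\label{eqn:averaged}
\end{equation}
Errors at different examples can now cancel. So, {\it does the averaged system $b=0$ still determine the likelihoods}?

A candidate may discard information, as the constant $(1/n,\dots,1/n)$ does while satisfying $b\equiv0$. We will show that nothing else can go wrong. Let $\mu_i$ be the law of $x(T)$ in class $C_i$, and let $m=\sum_i\mu_i$. Call $x$ (or the tuple of its laws) {\em valid} if it is the true likelihood vector of its own value:
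\begin{equation}
\mu_i=x_i\,m\qquad\mbox{for all } i
\label{eqn:valid}
\end{equation}
Under priors $p$, the true posterior given $x$ is $u(p,d\mu/dm)$, and $u(p,\cdot)$ is a bijection of $\Delta$. Thus validity says that $u(p,x)$ is canonically calibrated for one $p$, or equivalently for all $p$.

We also consider MAP accuracy. Let $R_i(w)=\mu_i\{x:I(w,x)=i\}$ be the recall of class $C_i$ when $w$ is supplied as the priors. The most that can be gained by supplying false priors is
\begin{equation}
\rho=\sup_{p,w\in\Delta^\circ}\ip{p}{R(w)-R(p)}\in[0,1]
\end{equation}
When using $\rho$ we require that the true class is never ruled out:
\begin{equation}
\mu_i\{x_i=0\}=0\qquad\mbox{for all } i
\label{eqn:noexclude}
\end{equation}
This is weaker than the positivity assumed in \cite{Davis}. It cannot be dropped, since the constant candidate $(1,0,\dots,0)$ has $\rho=0$.

\begin{theorem}\label{thm:exact}
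For any class distributions and any candidate $x$, the following are equivalent.
\begin{enumerate}
\item[(a)] $x$ is valid.
\item[(b)] $b(p)=0$ on a subset of $\Delta^\circ$ of positive Lebesgue measure.
\item[(c)] Eqn.~\ref{eqn:noexclude} holds and $\rho=0$.
\end{enumerate}
If the true posteriors are a measurable function of $x(T)$, each condition is equivalent to $x=\ell$ almost surely. In general, $\ell$ is the almost surely unique maximizer of $\E\|x\|_2^2$ among the candidates satisfying these conditions.
\end{theorem}

So uniqueness survives an unknown invertible distortion of the posteriors, such as a wrong temperature or wrong original priors. An arbitrarily small neighborhood of $p^0$ suffices in (b). Unlike Eqn.~\ref{eqn:pointwise}, the averaged system does need infinitely many priors.

\begin{proposition}\label{prop:algebraic}
Let $Z\subset\Delta^\circ$ be the nonempty zero set of a polynomial that is not identically zero on $\Delta$ (for example, a finite set). There are class distributions on $\Delta^\circ$ for which the candidate $x(T)=T$ has $b=0$ on $Z$ and is not valid.
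\end{proposition}

To treat approximate solutions, define the distance from validity as
\begin{equation}
W=\inf\Big\{\sum_iW_1(\mu_i,\mu_i^*)\;:\;(\mu_1^*,\dots,\mu_n^*)\mbox{ valid}\Big\}
\end{equation}
where $W_1$ is the earth mover's distance for the metric $|x-x'|$. This is a version of the lower distance to calibration of \cite{Blasiok}. For a nonempty relatively open set $U\subseteq\Delta^\circ$, let $\beta=\sup_{p\in U}|b(p)|$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants depending only on $n$, and also on $U$ in statements about $\beta$.

\begin{theorem}\label{thm:stable}
Every candidate satisfies
\begin{eqnarray}
W&\lesssim&1/\log(1/\beta)\qquad\mbox{if } 0<\beta<1\label{eqn:betabound}\\
W&\lesssim&\rho^{1/(2n-2)}\qquad\quad\mbox{if Eqn.~\ref{eqn:noexclude} holds}\label{eqn:rhobound}
\end{eqnarray}
Both rates are optimal for every $n\ge2$ and every $U$. For each sufficiently small $\varepsilon>0$, there are class distributions and a positive candidate with $\beta\le\varepsilon$ and $W\gtrsim1/\log(1/\varepsilon)$. There are also class distributions and a positive candidate with $\rho\le\varepsilon$ and $W\gtrsim\varepsilon^{1/(2n-2)}$.
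\end{theorem}

\subsection{Proof of a unique solution}

We prove Theorem~\ref{thm:exact}. Define the signed measures
\begin{equation}
\nu_i=\mu_i-x_im,\qquad \sigma_{ik}=x_k\mu_i-x_i\mu_k=x_k\nu_i-x_i\nu_k
\end{equation}
Since $\nu_i=\sum_k\sigma_{ik}$, the candidate is valid exactly when every $\sigma_{ik}$ is zero. For $p\in\Omega$, let
\begin{equation}
F_i(p)=1-\sum_jp_j\int\frac{x_i}{\ip{p}{x}}\,d\mu_j
\end{equation}
Then $F$ is unchanged by scaling $p$, and $b_i=p_iF_i$ on $\Delta^\circ$. As $\mathrm{Re}\,\ip{p}{x}\ge\min_j\mathrm{Re}\,p_j$, the function $F$ is holomorphic wherever all $\mathrm{Re}\,p_j>0$, and may be differentiated under the integral.

Assume (a). Then $\sum_jp_j\mu_j=\ip{p}{x}m$, so $F_i=1-\int x_i\,dm=0$ and $b\equiv0$. Eqn.~\ref{eqn:noexclude} is immediate. Also
\begin{equation}
\ip{p}{R(w)}=\int p_{I(w,x)}\,x_{I(w,x)}\,dm
\label{eqn:accuracy}
\end{equation}
and $w=p$ maximizes the integrand. This gives (b) and (c).

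Assume (b). The analytic function $F$ vanishes on a subset of $\Omega$ of positive measure, hence on all of $\Omega$. Differentiation gives
\begin{equation}
\partial_kF_i=-\int\frac{x_i}{\ip{p}{x}}\,d\mu_k+\sum_jp_j\int\frac{x_ix_k}{\ip{p}{x}^2}\,d\mu_j
\end{equation}
The last term is symmetric in $i$ and $k$. Therefore, for any candidate,
\begin{equation}
S_{ik}(p):=\partial_kF_i-\partial_iF_k=\int\frac{d\sigma_{ik}}{\ip{p}{x}}
\end{equation}
This is the classical Fantappi\`e transform of $\sigma_{ik}$. For each multi-index $\alpha$,
\begin{equation}
\partial^\alpha S_{ik}(p)=(-1)^{|\alpha|}\,|\alpha|!\int\frac{x^\alpha\,d\sigma_{ik}}{\ip{p}{x}^{|\alpha|+1}}
\label{eqn:moments}
\end{equation}
Since $F\equiv0$, taking $p=(1,\dots,1)$ shows that all moments of $\sigma_{ik}$ vanish. Polynomials are dense in the continuous functions on $\Delta$, so $\sigma_{ik}=0$. This gives (a). That (c) implies (a) is the case $\rho=0$ of Sect.~\ref{sec:map}.

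The remaining claims use the standard relation between calibration and refinement \cite{DeGroot}. We have $d\mu_i/dm=\E[\ell_i\,|\,x]$, so validity means $x=\E[\ell\,|\,x]$. In particular $\ell$ is valid, and if $\ell$ is a function of $x$ then validity means $x=\ell$. For every valid $x$ we get $\E\|\ell\|_2^2=\E\|x\|_2^2+\E\|\ell-x\|_2^2$, which proves the last claim.

\subsection{Proof of stability for the averaged system}

For a signed measure on $\Delta$, let $\|\nu\|$ be the supremum of $\int f\,d\nu$ over 1-Lipschitz $f$ with $|f|\le1$. Put $D=\sum_i\|\nu_i\|$. The next lemma is a multi-class variant of the duality in \cite{Blasiok}.

\begin{lemma}\label{lem:dual}
$W\asymp D\asymp\max_{i,k}\|\sigma_{ik}\|$.
\end{lemma}

\begin{proof}
Multiplication by $x_i$ at most doubles the norm. With the linear relations between the $\nu_i$ and the $\sigma_{ik}$, this gives the second comparison. For valid $\mu^*$ we have $\nu_i=(\mu_i-\mu_i^*)-x_i\sum_j(\mu_j-\mu_j^*)$, so $D\le(2n+1)W$.

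We show $W\le6nD$. As $W\le2n$, assume $D\le1/2$. The numbers $c_i=\int x_i\,dm$ satisfy $|c_i-1|\le D$. Let $A(x)$ be the vector $(x_i/c_i)_i$ scaled to sum to one. Then $|A(x)-x|\le2\max_i|1/c_i-1|\le4D$. The probability measures $\tilde\mu_i=x_im/c_i$ satisfy $\tilde\mu_i=A_i(x)\sum_j\tilde\mu_j$, so their images $\mu_i^*$ under $A$ are valid. A 1-Lipschitz $f$ can be shifted so that $|f|\le1$, and then
\begin{equation}
\int f\,d(\mu_i-\mu_i^*)=\int f\,d\nu_i+(c_i-1)\int f\,d\tilde\mu_i+\int(f-f\circ A)\,d\tilde\mu_i\le6D
\end{equation}
Kantorovich--Rubinstein duality gives $W_1(\mu_i,\mu_i^*)\le6D$. \qed
\end{proof}

The lemma also turns Theorem~\ref{thm:stable} into an error bound for the likelihoods themselves. If $\ell_i=\Lambda_i(x)$ for $L$-Lipschitz functions $\Lambda_i:\Delta\to[0,1]$, then
\begin{equation}
n\,\E\|x-\ell\|_2^2=\sum_i\int(\Lambda_i-x_i)\,d\nu_i\lesssim(L+1)W
\end{equation}

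We now prove Eqn.~\ref{eqn:betabound}. We bound moments and then approximate Lipschitz functions by polynomials, a standard route to earth mover's bounds (e.g., \cite{Kong}). Two classical facts are needed.
\begin{itemize}
\item The two-constants theorem \cite{Ransford} gives an absolute $\theta\in(0,1)$ with the following property. If $h$ is holomorphic on the unit disc with $|h|\le1$, and $|h|\le\epsilon\le1$ on $(-1,1)$, then $|h|\le\epsilon^\theta$ on the closed disc of radius $1/2$.
\item By Jackson's theorem \cite{Timan}, a 1-Lipschitz function on a fixed cube is uniformly within $O(1/N)$ of a polynomial of degree at most $N$ in each variable.
\end{itemize}

Fix $\bar p\in U$ and $0<r\le\frac12\min_j\bar p_j$ such that $p/|p|\in U$ on the cube $\bar p+[-r,r]^n$. Then $|F_i|\lesssim\beta$ on this cube, and $|F_i|\lesssim1$ on the complex polydisc of radius $r$ about $\bar p$. Applying the first fact in each variable in turn gives $|F_i|\lesssim\beta^{\theta^n}$ on the polydisc of radius $r/2$.

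Below, $B_1,B_2,B_3>1$ depend only on $n$ and $U$. Put $y=x/\ip{\bar p}{x}$. Cauchy's estimates, Eqn.~\ref{eqn:moments}, and $\alpha!\le|\alpha|!$ give
\begin{equation}
\left|\int y^\alpha\,\frac{d\sigma_{ik}}{\ip{\bar p}{x}}\right|\lesssim B_1^{|\alpha|}\beta^{\theta^n}
\end{equation}
Let $f$ be 1-Lipschitz with $|f|\le1$. Since $x=y/|y|$ and $|y|\ge1$, the product $f(x)\ip{\bar p}{x}$ is a Lipschitz function of $y$. Extend it to the cube $[0,1/r]^n$ with supremum and Lipschitz constant $\lesssim1$, and take its Jackson polynomial of degree $N$. This polynomial is $\lesssim1$ in absolute value on the cube, and so are its $(N+1)^n$ coefficients in the product Chebyshev basis. Its monomial coefficients therefore have absolute sum at most $B_2^N$. It follows that
\begin{equation}
\|\sigma_{ik}\|\lesssim\frac1N+B_3^N\beta^{\theta^n}
\end{equation}
For small $\beta$, take $N=\lfloor\theta^n\log(1/\beta)/(2\log B_3)\rfloor$ and apply Lemma~\ref{lem:dual}. For $\beta$ bounded away from zero, use $W\le2n$. This proves Eqn.~\ref{eqn:betabound}.

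\subsection{Proof of stability for the MAP rule}\label{sec:map}

Assume Eqn.~\ref{eqn:noexclude}. When truthful reporting is optimal, the payoff vector is a subgradient of a convex function \cite{Savage,Rochet}. We use an approximate form of this idea to show that $R$ is close to a gradient. We then show that $\partial_kR_i-\partial_iR_k$, read in the weak sense, detects any failure of validity.

Extend $R$ to $\Omega$ by scale invariance, and let $H(p)=\sup_w\ip{p}{R(w)}$ for $p\in\R^n$. This function is convex, and its right partial derivatives $\partial_iH$ lie in $[0,1]$. Letting $w_i\to\infty$ shows that $\sup_wR_i(w)=1$. Hence for $p\in\Omega$,
\begin{equation}
H(p)\ge p_i,\qquad \ip{p}{R(p)}\ge H(p)-\rho|p|
\label{eqn:subgradient}
\end{equation}
Let $G_i=R_i-\partial_iH$, so that $|G_i|\le1$.

\begin{lemma}\label{lem:gradient}
(i) For all $\delta>0$, we have $\mu_i\{x_i\le\delta\}\le\rho+4n^2\delta$.

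\noindent(ii) Fix $p_j>0$ for $j\ne i$, with sum $r$. For all $A>0$,
\begin{equation}
\frac1A\int_A^{2A}|G_i|\,dp_i\le11\sqrt{\rho r/A}+8\rho
\end{equation}
\end{lemma}

\begin{proof}
(i) Assume $\delta\le1/2$, as otherwise the claim is trivial. Take $p_i=a=1/(2n\delta)$ and all other $p_j=1$. If $x_i\le\delta$, then $ax_i\le1/(2n)<\max_{j\ne i}x_j$, so class $i$ is not selected. By Eqn.~\ref{eqn:subgradient}, $aR_i(p)+n-1\ge a-\rho(a+n-1)$. Thus $\mu_i\{x_i\le\delta\}\le1-R_i(p)\le\rho+2n/a$.

(ii) Let $h(a)$ be $H$ as a function of $p_i=a$, and put $y=r/A$. Convexity gives $h'(a)\ge(h(a)-h(0))/a\ge1-r/a$. So on $[A/2,\infty)$ the derivative $h'$ varies by at most $V=\min(1,2y)$.

Let $a\in[A,2A]$ and $s=\lambda A$ with $0<\lambda\le1/2$. By the definition of $H$ and Eqn.~\ref{eqn:subgradient}, $h(a\pm s)\ge h(a)-\rho(2A+r)\pm sR_i(p)$. With convexity this gives
\begin{equation}
|G_i(p)|\le h'(a+s)-h'(a-s)+\rho(2+y)/\lambda
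\end{equation}
The integral of $h'(a+s)-h'(a-s)$ over $[A,2A]$ is $\int_{2A-s}^{2A+s}h'-\int_{A-s}^{A+s}h'\le2sV$. So the average of $|G_i|$ is at most $2V\lambda+\rho(2+y)/\lambda$.

For $c,c'\ge0$, the infimum of $c\lambda+c'/\lambda$ over $(0,1/2]$ is at most $2\sqrt{cc'}+4c'$. Since $V(2+y)\le5y$, the average is at most $2\sqrt{10\rho y}+8\rho+4\rho y$. This proves the claim when $\rho y\le1$. Otherwise use $|G_i|\le1$. \qed
\end{proof}

Fix a class $k$. On $\{x_k>0\}$ use the coordinates $z_j=x_j/x_k$ for $j\ne k$, and define $\tau_j=\mu_j-z_j\mu_k$ there, with $\tau_k=0$. These measures are finite on bounded sets of $z$. For $i\ne k$, let $J$ be the set of the other $n-2$ classes, and let $\partial_J=\prod_{j\in J}\partial_j$ (the identity if $n=2$). Put $B=2n+1$.

\begin{lemma}\label{lem:curl}
Let $0<\eta\le1$. Let $f$ be smooth on $\R^{n-1}$, and zero unless $z_i\ge\eta$ and all $z_j\le B$. Suppose $|\partial_Jf|\le L$ and $|z_j\partial_j\partial_Jf|\le L$ on the positive orthant, for all $j\ne k$. Then
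\begin{equation}
\left|\int f\,d\tau_i\right|\lesssim L\big(\sqrt\rho+\rho\log(2/\eta)\big)
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi(t)=(-1)^{n-2}\,t_i\,\partial_Jf(t)$, and fix a smooth $\kappa$ supported in $[1,2]$ with integral 1. For $p\in\Omega$ set $t_j=p_k/p_j$ for $j\ne k$, and define
\begin{equation}
\phi(p)=\kappa(p_k)\,\psi(t)\prod_{j\in J}\frac{p_k}{p_j^2}
\end{equation}
On its support, $p_k\in[1,2]$, $p_i\in[1/B,2/\eta]$, and $p_j\ge1/B$ for $j\in J$. Let $\omega=\prod_{j\in J}p_j^{-2}$. Both $|\psi|$ and each $|t_j\partial_j\psi|$ are at most $2Lt_i\le4L/p_i$ there, so
\begin{equation}
|\partial_k\phi|\lesssim L\,\omega/p_i,\qquad|\partial_i\phi|\lesssim L\,\omega/p_i^2
\label{eqn:phibounds}
\end{equation}
Both derivatives are thus integrable on $\Omega$. We claim that
\begin{equation}
\int f\,d\tau_i=\int_\Omega\big(R_i\,\partial_k\phi-R_k\,\partial_i\phi\big)\,dp
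\label{eqn:curl}
\end{equation}

By Fubini's theorem we may fix $x$ and integrate over $p$ first. Ties occur only on a null set of $p$. Suppose $x_i,x_k>0$. The region $I(p,x)=k$ is given by $p_i<p_k/z_i$ and $t_j>z_j$ for $j\in J$. Integrating over $p_i$ evaluates $\phi$ at $t_i=z_i$. Changing each $p_j$, $j\in J$, to $t_j$ then gives
\begin{equation}
\int_{I(p,x)=k}\partial_i\phi\,dp=\int\kappa(p_k)\,dp_k\int_{t_j>z_j,\;j\in J}\psi(z_i,t_J)\,dt_J=z_if(z)
\end{equation}
On the region $I(p,x)=i$, integrating $\partial_k\phi$ over $p_k<p_iz_i$ evaluates $\phi$ on the same boundary between the two regions. That boundary is now integrated with $dp_i=dp_k/z_i$, so
\begin{equation}
\int_{I(p,x)=i}\partial_k\phi\,dp=f(z)
\end{equation}
If $x_i=0$ or $x_k=0$, each region is either empty or places no constraint on the differentiated variable, so both integrals are zero. Such $x$ also contribute nothing to $\int f\,d\tau_i$. Integrating against $\mu_i$ and $\mu_k$ proves Eqn.~\ref{eqn:curl}.

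For fixed $p_J$, the function $\phi$ has compact support in $(p_i,p_k)$. Integration by parts gives $\int(\partial_iH\,\partial_k\phi-\partial_kH\,\partial_i\phi)\,dp=0$. We may therefore replace $R$ by $G$ in Eqn.~\ref{eqn:curl}, and Eqn.~\ref{eqn:phibounds} gives
\begin{equation}
\left|\int f\,d\tau_i\right|\lesssim L\int_{\mathrm{supp}\,\phi}\left(\frac{|G_i|}{p_i}+\frac{|G_k|}{p_i^2}\right)\omega\,dp
\end{equation}
For the first term, cover $[1/B,2/\eta]$ by $\lesssim\log(2/\eta)$ intervals $[A,2A]$ with $A=2^l/B$. By Lemma~\ref{lem:gradient}(ii), the integral of $|G_i|/p_i$ over $p_i$ is $\lesssim\sqrt{\rho r}+\rho\log(2/\eta)$, where $r=\sum_{j\ne i}p_j$. For the second term, the same lemma bounds the integral of $|G_k|$ over $p_k\in[1,2]$ by $11\sqrt{\rho r'}+8\rho$, where $r'=\sum_{j\ne k}p_j$. The remaining integrals are $\lesssim1$, because the square root is subadditive and $\int_{1/B}^\infty(1+\sqrt s)\,s^{-2}\,ds$ is finite. \qed
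\end{proof}

We can now bound $D$. The functions
\begin{equation}
\chi_k=\frac{(x_k-\frac1{2n})_+}{\sum_l(x_l-\frac1{2n})_+}
\end{equation}
form a Lipschitz partition of unity on $\Delta$, since the denominator is at least $1/2$. On the support of $\chi_k$ we have $z\in[0,2n]^{n-1}$ and $\nu_j=\tau_j-x_j\sum_l\tau_l$ for every $j$. The map $z\mapsto x$ is Lipschitz. So it suffices to bound $\int g\,d\tau_i$ for functions $g$ on $[0,\infty)^{n-1}$ that are supported in $[0,2n]^{n-1}$ and have supremum and Lipschitz constant $\lesssim1$.

Extend $g$ evenly in each coordinate, and mollify it with a kernel supported in $[-\eta,\eta]^{n-1}$. The result $g_\eta$ has $|g-g_\eta|\lesssim\eta$, and its derivatives of order at most $n-1$ are $\lesssim\eta^{2-n}$. Fix a smooth $\vartheta:\R\to[0,1]$ equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. As $s\vartheta'(s)$ is bounded, $f=\vartheta(z_i/\eta)\,g_\eta$ satisfies Lemma~\ref{lem:curl} with $L\lesssim\eta^{2-n}$. Since $x_i\le z_i$, Lemma~\ref{lem:gradient}(i) gives
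\begin{equation}
\left|\int(g-f)\,d\tau_i\right|\lesssim\eta+\mu_i\{x_i\le2\eta\}\lesssim\eta+\rho
\end{equation}
Combining the two estimates, for every $0<\eta\le1$,
\begin{equation}
D\lesssim\eta+\rho+\eta^{2-n}\big(\sqrt\rho+\rho\log(2/\eta)\big)
\end{equation}
If $\rho=0$, letting $\eta\to0$ gives $D=0$, which completes Theorem~\ref{thm:exact}. Otherwise take $\eta=\rho^{1/(2n-2)}$. Then $\rho\log(2/\eta)\lesssim\sqrt\rho=\eta^{n-1}$, so $D\lesssim\eta$. Lemma~\ref{lem:dual} now gives Eqn.~\ref{eqn:rhobound}.

\subsection{Proof of sharpness}

In each construction we specify the $\mu_i$, and take $P_i=\mu_i$ and $x(T)=T$. Let $m^0$ be $n$ times the uniform distribution on $\Delta^\circ$. The tuple $\mu_i^0=x_im^0$ is valid.

\subsubsection{The set of priors.}
We prove Proposition~\ref{prop:algebraic}. Using $|p|=1$, write the polynomial as a homogeneous polynomial $Q$ of degree $N\ge1$. Let $\phi\ge0$ be smooth, nonzero, and compactly supported in $\Omega$. Let $\nu$ be the image of $(Q(\partial)^2\phi)(y)\,dy$ under $y\mapsto y/|y|$. It has total mass zero, bounded density, and compact support in $\Delta^\circ$. For small $c>0$ we can thus take $\mu_1=\mu_1^0+c\nu$, and $\mu_i=\mu_i^0$ for $i>1$. Integration by parts gives
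\begin{equation}
\Psi(p):=\int\log\ip{p}{y}\,Q(\partial)^2\phi\,dy=-(2N-1)!\,Q(p)^2\int\frac{\phi(y)\,dy}{\ip{p}{y}^{2N}}
\end{equation}
Also $b_i(p)=-cp_1\int u_i(p,x)\,d\nu=-cp_1p_i\,\partial_i\Psi(p)$. The factor $Q^2$ makes $b$ vanish on $Z$. Since $\Psi$ is zero on $Z$ and negative elsewhere in $\Delta^\circ$, it is not constant. So $b\not\equiv0$, and the candidate is not valid.

\subsubsection{The rate in $\beta$.}
Let $x(s)=(1+s/2,\,1-s/2,\,1,\dots,1)/n$, with $s=\cos t$ and $t\in[0,\pi]$. Giving $t$ the density $nx_i(\cos t)/\pi$ in class $C_i$ produces a valid tuple. For an integer $N\ge2$, add $\cos(Nt)/(2\pi)$ to the density of class $C_1$. The result is still a probability density, and
\begin{equation}
b(p)=-\frac{p_1}{2\pi}\int_0^\pi u(p,x(\cos t))\cos(Nt)\,dt
\end{equation}
Here
\begin{equation}
u(p,x(s))=\frac{p+\frac s2\,(p_1,-p_2,0,\dots,0)}{1+\frac s2\,(p_1-p_2)}
\end{equation}
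The coefficient of $s^l$ in this function has norm at most $2^{1-l}$, and the terms with $l<N$ integrate to zero. So $|b(p)|\le2^{1-N}$ for all priors.

On the other hand, $\sigma_{12}=x_2\cos(Nt)\,dt/(2\pi)$. As a function of $s$, the test function $f=\sin^2t\,\cos(Nt)/(Nx_2)$ has supremum and derivative $\lesssim1$, and it extends to $\Delta$ with supremum and Lipschitz constant $\lesssim1$. Since $\int f\,d\sigma_{12}=1/(8N)$, Lemma~\ref{lem:dual} gives $W\gtrsim1/N$. Take $N=1+\lceil\log_2(1/\varepsilon)\rceil$.

\subsubsection{The rate in $\rho$.}
Describe $x\in\Delta^\circ$ by $y=\log x$, modulo constant vectors, and let $\partial_j=\partial/\partial y_j$. For each $i$, the differences $(y_j-y_i)_{j\ne i}$ are coordinates, with coordinate derivatives $\partial_j$. All $n$ coordinate systems define the same Lebesgue measure $dy$. Put $v=-\log w$. Apart from ties, $I(w,x)=i$ exactly when $y_j-y_i<v_j-v_i$ for all $j\ne i$. So for smooth compactly supported $g_i$, the measure $(\prod_{j\ne i}\partial_j)g_i\,dy$ has total mass zero and gives this region mass $g_i(v)$.

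Fix a smooth nonzero $\chi\ge0$ of compact support. Let $\xi=(1,\dots,1,1-n)$ if $n\ge3$, and $\xi=0$ if $n=2$. For $N\ge1$ define
\begin{equation}
g_1=cN^{1-n}\chi(y)\cos(N\ip{\xi}{y}),\qquad g_2=-e^{y_2-y_1}g_1,\qquad g_j=0\ \ (j\ge3)
\end{equation}
and $\mu_i=\mu_i^0+(\prod_{j\ne i}\partial_j)g_i\,dy$. The added densities are $\lesssim c$ on a fixed compact set. So the $\mu_i$ are probability measures for a small $c>0$ depending only on $n$.

Let $R^0$ be the recalls of $\mu^0$. Then $R(w)=R^0(w)+g(v)$, and the choice of $g_2$ gives $\ip{w}{g(v)}=0$ for every $w$. With $\Gamma=\ip{p}{R^0(p)-R^0(w)}\ge0$, it follows that
\begin{equation}
\ip{p}{R(w)-R(p)}=\ip{p-w}{g(v)}-\Gamma
\label{eqn:gain}
\end{equation}
This can be positive only if $v\in\mathrm{supp}\,\chi$. For such $w$, all $w_l$ are at least a fixed $w_*>0$, and we claim that $\Gamma\gtrsim|p-w|^2$.

Assume $p\ne w$, and let $a_l=p_l/w_l\le1/w_*$. Let $a_i$ be the smallest of these ratios and $a_j$ the largest, and put $\zeta=a_j-a_i$. As $a_i\le1\le a_j$, we have $|p-w|\le\zeta$. Consider the box on which $(v_l-v_i)-(y_l-y_i)$ lies in $(0,w_*\zeta/2)$ for $l=j$, and in $(0,1)$ for $l\ne i,j$. It lies in a fixed compact set, so its $m^0$-measure is $\gtrsim\zeta$. On this box, $I(w,x)=i$ and $w_jx_j\ge(1-w_*\zeta/2)\,w_ix_i$. Therefore
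\begin{equation}
p_jx_j-p_ix_i\ge w_ix_i\,(\zeta-a_jw_*\zeta/2)\ge w_ix_i\,\zeta/2\gtrsim\zeta
\end{equation}
By Eqn.~\ref{eqn:accuracy}, $\Gamma\gtrsim\zeta^2$, which proves the claim. Maximizing the resulting quadratic bound in Eqn.~\ref{eqn:gain} over $|p-w|$ gives $\rho\lesssim\sup|g|^2\lesssim N^{2-2n}$.

It remains to bound $W$ from below. Since $x_1e^{y_2-y_1}=x_2$,
\begin{equation}
\sigma_{12}=x_2\,(\partial_1+\partial_2-1)\,\partial_3\cdots\partial_n\,g_1\,dy
\end{equation}
If $n=2$, then $\partial_1+\partial_2=0$ and $\sigma_{12}=-cN^{-1}x_2\chi\,dy$, which has norm $\gtrsim1/N$. If $n\ge3$, let $h$ be the $(n-1)$th derivative of the cosine. The density of $\sigma_{12}$ is then
\begin{equation}
2(1-n)\,c\,x_2\,\chi\,h(N\ip{\xi}{y})+O(1/N)
\end{equation}
Test it against $N^{-1}\chi\,h(N\ip{\xi}{y})$, whose supremum and Lipschitz constant on $\Delta$ are $\lesssim1$. By the Riemann--Lebesgue lemma, $\int x_2\chi^2h(N\ip{\xi}{y})^2\,dy\to\frac12\int x_2\chi^2\,dy>0$. So again $\|\sigma_{12}\|\gtrsim1/N$ for large $N$. Taking $N$ to be a large constant times $\varepsilon^{-1/(2n-2)}$ and applying Lemma~\ref{lem:dual} completes Theorem~\ref{thm:stable}.

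\subsection{Relationship to EM Prior Estimation}

Given independent unlabeled examples $T_1,\dots,T_N$, the method of \cite{Saerens,Alexandari,Garg} maximizes $\sum_t\log\ip{w}{x(T_t)}$ over $w\in\Delta$. Every interior maximizer, like every interior fixed point of EM, solves
\begin{equation}
w-\frac1N\sum_{t=1}^Nu(w,x(T_t))=0
\label{eqn:em}
\end{equation}

\begin{corollary}
If the posterior model is not canonically calibrated, this estimator is inconsistent for almost every new prior $p$. More precisely, each $p$ outside a relatively closed null subset of $\Delta^\circ$ has a neighborhood that almost surely contains no solution of Eqn.~\ref{eqn:em} once $N$ is large.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:exact}, the relatively closed set $\{b=0\}$ is null. For $p$ outside it, the left side of Eqn.~\ref{eqn:em} at $w=p$ converges almost surely to $b(p)\ne0$. Near $p$, that side is Lipschitz in $w$ with a constant that does not depend on the data or on $N$. \qed
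\end{proof}

This settles the necessity question of \cite{Garg} for arbitrary models. Theorem~\ref{thm:exact} also applies to class-wise calibration, meaning $P(C_i\,|\,u_i)=u_i$ for each $i$. Under priors $p$, that property implies $b(p)=0$. It can therefore survive the update on a set of priors of positive measure only if the model was canonically calibrated from the start.

\subsection{Posterior Checking Procedure}

To examine a model before adapting it, compute $x_i\propto q_i/p_i^0$ on $N$ held-out examples from each class. Replace each $\mu_i$ by its empirical distribution, and evaluate $b$ and $\rho$. Neither the true posteriors nor data from the new priors are required.

In the coordinates $x_j/x_i$, the regions defining $R_i$ are orthants, a family of VC dimension $n-1$. For a family of VC dimension $V$, empirical probabilities are uniformly accurate to $O(\sqrt{(V+\log(1/\delta))/N})$ with probability $1-\delta$ \cite{Devroye}. By a union bound over classes, the empirical $\rho$ is within $O(\sqrt{(n+\log(1/\delta))/N})$ of $\rho$ with probability $1-\delta$. For a model satisfying Eqn.~\ref{eqn:noexclude}, Eqn.~\ref{eqn:rhobound} turns this into a bound on $W$. By Theorem~\ref{thm:stable}, any such conversion is weak when $n$ is large.

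\section{Example}

We use the two Gaussian classes of \cite{Davis}, with means $-1$ and $1$ and unit variance, so that $\ell_2/\ell_1=e^{2T}$. Suppose a model trained with equal priors has its logits multiplied by $\lambda>0$. The recovered vector then satisfies $x_2/x_1=e^{2\lambda T}$, and supplying priors $w$ places the MAP boundary at
\begin{equation}
T=\frac1{2\lambda}\ln\frac{w_1}{w_2}
\end{equation}
The system of \cite{Davis}, formed from the model's own posteriors, is solved exactly for every $\lambda$. At equal priors the boundary is optimal, and $b=0$ by symmetry. None of these checks reveals the distortion.

Now let the priors vary. Since $x$ determines $T$, Theorem~\ref{thm:exact} says that for $\lambda\ne1$ we have $\rho>0$, and $b(p)\ne0$ for almost every $p$. For instance, take $\lambda=2$ and $p=(.8,.2)$. The true priors put the boundary at $.35$, for a population error rate of 12.3\%. The false priors $(16/17,1/17)$ move it to $.69$ and lower the error rate to 11.2\%.

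The same example shows that Theorem~\ref{thm:exact}(c) does not extend to every proper loss. The strictly proper exponential loss charges $\sqrt{u_2/u_1}$ in class $C_1$ and $\sqrt{u_1/u_2}$ in class $C_2$. Its expected value here is
\begin{equation}
e^{\lambda^2/2-\lambda}\left(p_1\sqrt{w_2/w_1}+p_2\sqrt{w_1/w_2}\right)
\end{equation}
This is minimized at $w=p$ for all $p$ and all $\lambda$, although only $\lambda=1$ is valid.

\section{Summary}

We showed that the linear system for the likelihoods can be averaged over test examples and still identify the likelihoods of the model output, provided it holds on a set of priors of positive measure. Optimality of the true priors in the MAP rule has the same effect. As a consequence, EM prior estimation with an uncalibrated model is inconsistent for almost every new prior. For each number of classes, the stability rates $1/\log(1/\varepsilon)$ and $\varepsilon^{1/(2n-2)}$ are exact up to constants. We have not determined how those constants grow with $n$.

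\begin{thebibliography}{20}

\bibitem{Alexandari}
Alexandari, A., Kundaje, A., Shrikumar, A.: Maximum likelihood with bias-corrected calibration is hard-to-beat at label shift adaptation. In: ICML (2020)

\bibitem{Blasiok}
B{\l}asiok, J., Gopalan, P., Hu, L., Nakkiran, P.: A unifying theory of distance from calibration. In: STOC (2023)

\bibitem{Davis}
Davis, J.: Posterior adaptation with new priors. arXiv:2007.01386 (2020)

\bibitem{DeGroot}
DeGroot, M., Fienberg, S.: The comparison and evaluation of forecasters. The Statistician \textbf{32}, 12--22 (1983)

\bibitem{Devroye}
Devroye, L., Lugosi, G.: Combinatorial Methods in Density Estimation. Springer, New York (2001)

\bibitem{Elkan}
Elkan, C.: The foundations of cost-sensitive learning. In: IJCAI (2001)

\bibitem{Garg}
Garg, S., Wu, Y., Balakrishnan, S., Lipton, Z.C.: A unified view of label shift estimation. In: NeurIPS (2020)

\bibitem{Hernandez}
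Hern\'andez-Orallo, J., Flach, P., Ferri, C.: Threshold choice methods: The missing link. arXiv:1112.2640 (2011)

\bibitem{Kong}
Kong, W., Valiant, G.: Spectrum estimation from samples. Annals of Statistics \textbf{45}(5), 2218--2247 (2017)

\bibitem{Lecestre}
Lecestre, A.: Non-asymptotic analysis of label shift quantification: Robustness and calibration. arXiv:2502.03174 (2025, revised 2026)

\bibitem{Podkopaev}
Podkopaev, A., Ramdas, A.: Distribution-free uncertainty quantification for classification under label shift. In: UAI (2021)

\bibitem{Ransford}
Ransford, T.: Potential Theory in the Complex Plane. Cambridge University Press (1995)

\bibitem{Rochet}
Rochet, J.C.: A necessary and sufficient condition for rationalizability in a quasi-linear context. Journal of Mathematical Economics \textbf{16}(2), 191--200 (1987)

\bibitem{Rossellini}
Rossellini, R., Soloff, J.A., Barber, R.F., Ren, Z., Willett, R.: Can a calibration metric be both testable and actionable? In: COLT (2025)

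\bibitem{Saerens}
Saerens, M., Latinne, P., Decaestecker, C.: Adjusting the outputs of a classifier to new a priori probabilities: A simple procedure. Neural Computation \textbf{14}(1), 21--41 (2002)

\bibitem{Savage}
Savage, L.J.: Elicitation of personal probabilities and expectations. Journal of the American Statistical Association \textbf{66}(336), 783--801 (1971)

\bibitem{Tasche}
Tasche, D.: Fisher consistency for prior probability shift. Journal of Machine Learning Research \textbf{18}(95), 1--32 (2017)

\bibitem{Timan}
Timan, A.F.: Theory of Approximation of Functions of a Real Variable. Pergamon Press, Oxford (1963)

\bibitem{Vaicenavicius}
Vaicenavicius, J., Widmann, D., Andersson, C., Lindsten, F., Roll, J., Sch\"on, T.: Evaluating model calibration in classification. In: AISTATS (2019)

\bibitem{Zhao}
Zhao, S., Kim, M.P., Sahoo, R., Ma, T., Ermon, S.: Calibrating predictions to decisions: A novel approach to multi-class calibration. In: NeurIPS (2021)

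\end{thebibliography}

\end{document}
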